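# How Many Passes of Supervised Learning Does Stitching Require?

Claude

*Autonomous unpublished manuscript*

## Abstract

Return-conditioned supervised learning (RCSL) aims to replace dynamic programming with one or a few supervised fits. It is known to fail in stochastic environments, and it has been open whether better labels or conditioning variables can repair it. We prove that every such repair needs almost as many sequential training passes as dynamic programming. We consider arbitrary pipelines in which each pass fits a conditional generative model to examples produced with the help of earlier models. The only restriction is that one example, or one decision, uses at most $N$ calls and strings of at most $N$ bits. For environments with $L$ stochastic stages, we show that $\Omega(L/\log N)$ passes are necessary. The bound is unconditional. It holds with polynomial coverage of all policies and of the best return, known dynamics, unlimited local computation, and an exponentially accurate learner. An offline algorithm matches it up to a logarithmic factor. Thus, at polynomial size and coverage, one pass suffices in deterministic environments, while stochastic environments of horizon $H$ require $\widetilde\Theta(H)$ passes.

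## 1 Introduction

Offline reinforcement learning (RL) seeks a good policy from logged trajectories. When none of these trajectories is good, the learner has to *stitch* useful pieces of them together. Dynamic programming does this by solving a long sequence of regression problems, each with targets computed from the previous solution [20]. The length of this sequence is widely regarded as an obstacle to long-horizon learning [22].

RCSL offers a much shorter route. Decision Transformer [5] and RvS [6] fit a single model of the action given the state and the return-to-go, and then ask it for a high return. These methods cannot stitch in general, and in stochastic environments they mistake luck for skill [4, 23]. Many later methods keep the supervised objective and change the labels, the conditioning variables or the training data.

Liu et al. [17] put this program on a theoretical footing. Their algorithm, R²CSL, conditions on the best return-to-go supported by the data. They show that, in deterministic environments, $H-1$ passes of return relabeling yield the best policy supported by the data. They leave stochastic environments as an open problem. Since $H$ passes are also enough to run dynamic programming, the question behind that problem is the following.

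<p align="center"><b>Can a few passes of supervised learning, however they are designed, stitch in a stochastic environment?</b></p>

We show that they cannot, and we determine the required number of passes up to a logarithmic factor.

- **A lower bound for all supervised pipelines.** We construct well-covered environments with $L$ stochastic stages on which a successful $k$-pass pipeline must have size $2^{\Omega(L/(k+1))}$ (Theorem 6.2 and Corollary 6.3). Labels and conditioning variables are arbitrary. The pipeline may use world models, synthetic data, a simulator and test-time search. Below the threshold, its value can be made an arbitrarily small fraction of the optimum.

- **A nearly matching algorithm.** For every $d$, an offline pipeline with $1+\lfloor L/d\rfloor$ passes and size $\mathrm{poly}^d$ finds a near-optimal policy (Theorem 5.2). The number of passes is therefore governed by the number of *stochastic* stages.

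- **A method for analyzing repeated supervised learning.** We track the power of two in the denominators of Fourier coefficients. One pass multiplies its exponent by only $\mathrm{poly}(N)$, even if the model conditions on exponentially rare events. Choosing the first action correctly requires an exponent of order $2^{L/2}$.

## 2 Related Work

**Empirical studies of stitching.** Reinformer [32] learns the return on which to condition. QDT [29] relabels returns using a Q-function. MBRCSL [30] trains on rollouts of a learned model. Divide-and-conquer methods [13, 22] reduce the recursion depth of deterministic goal reaching to $O(\log H)$. Our lower bound shows that no supervised pipeline of polynomial size achieves such a depth for general rewards and stochastic dynamics.

**Theoretical studies of RL through supervised learning.** The negative results of Brandfonbrener et al. [4] and Zhou et al. [30] concern particular return-conditioned objectives. Russo [26] identifies the policy improvement performed by success conditioning. Golowich et al. [7] and Rohatgi and Foster [25] ask which supervised oracles suffice for *exploration*. In our setting exploration is unnecessary, and we count sequential uses of the oracle.

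Papadimitriou and Tsitsiklis [21] show that exact tabular planning is P-complete, while its deterministic version lies in NC. Our dichotomy has a similar shape, but it is unconditional and concerns approximate optimality under coverage. Zhu et al. [31] separate models from value functions by circuit complexity. Our upper bound combines sparse sampling [15], fitted value iteration [20], and the link between coverage and reachability in [28]. Its role is to show that the lower bound is nearly tight.

**Tools from complexity theory.** Our environments run the sumcheck protocol [18] for an inner product, as in Aaronson and Wigderson [1]. The closest earlier lower bound is that of Aiello, Goldwasser and Håstad [2], who separate many-round proofs from the polynomial hierarchy relative to an oracle. Their game tree remembers every move of the prover, so as an MDP it lacks polynomial coverage. Gur and Rothblum [11] combine algebraic encodings with polynomial approximation to prove a round hierarchy for proofs of proximity.

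We also use the reduction of conditional sampling to existence tests [14], integer probabilistic polynomials [3, 27], and Fourier granularity [9]. Lemma B.2 is a rank argument in the style of Razborov and Smolensky [24], based on the classical Smith normal form of the Sylvester matrix. We prove it in full as a tool and do not count it among our contributions.

## 3 Problem Formulation

**Reinforcement learning.** We work with a finite episodic MDP $(\mathcal S,\mathcal A,P,r,H,\rho)$ whose states record their stage. States and actions have at most $B$ bits. Rewards $r(s,a)\in[0,1]$ are multiples of $2^{-B}$. Policies may be randomized and history dependent. We write $J(\pi)$ for the expected return and $J^\star,V^\star,Q^\star$ for the optimal values. A policy is $\varepsilon$-optimal if $J(\pi)\ge J^\star-\varepsilon$.

A stage $h<H$ is *stochastic* if some transition $P(\cdot\mid s,a)$ at that stage is not a point mass. Let $L$ be the number of stochastic stages. The initial state may be random even when $L=0$.

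**The offline setting.** Trajectories are logged by a Markov behavior policy $\beta$. Let $d_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$, and let $\mu_h=d_h^\beta$. We use the same symbols for the state marginals.

**Assumption 3.1 (Concentrability).** For all $\pi,h,s,a$, we have $d_h^\pi(s,a)\le C\mu_h(s,a)$.

**Supervised pipelines.** A *program of size $N$* tosses at most $N$ coins and makes at most $N$ calls. Its input, output, queries and answers have at most $N$ bits each. Its local computation is unrestricted. An *environment call* samples from $\rho$, $\beta(\cdot\mid s)$ or $P(\cdot\mid s,a)$, or reads $r(s,a)$, at any $s,a$ that the program writes down. A program is *offline* if it uses the environment only to draw trajectories of $\beta$.

**Definition 3.2.** A *$k$-pass pipeline of size $N$* consists of generators $G_1,\dots,G_k$ and a policy program, all of size $N$.

- The generator $G_j$ may call the environment and the models $\mathsf M_1,\dots,\mathsf M_{j-1}$. It outputs a training example $(X_j,Y_j)$.
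- A learner then supplies a model $\mathsf M_j$. Calling this model on $x$ returns a sample from $\mathsf M_j(\cdot\mid x)$.
- At each stage, the policy program reads the current state and its own memory. It may call the environment and all the models. It outputs an action and a new memory.

A run is *$\eta$-accurate* if, for every $j$,
$$\mathbb E\,\mathrm{TV}\big(\mathsf M_j(\cdot\mid X_j),\ \mathrm{Law}(Y_j\mid X_j)\big)\le\eta .$$

By Pinsker's inequality, this is the guarantee given by a small excess log-loss. Note that $N$ limits the cost of one example. It does not limit the number of training examples or the capacity of the learner.

Many models can be trained in one pass by putting a task index in $X_j$. Means, quantiles and expectiles can be estimated by repeated calls. Decision Transformer and RvS are one-pass pipelines, and MBRCSL has two passes. Fitted value iteration and policy iteration use a constant number of passes per iteration.

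## 4 Relabeling with Checkpoints

**Why does randomness cost passes?** In a deterministic environment, the optimal return is a single maximum over paths. A stochastic stage puts an expectation between two maxima. One can estimate that expectation by branching, which multiplies the cost of a label. Alternatively, one can store the later values in a model, which costs a pass. The algorithm below trades these two costs. Section 6 shows that no pipeline does much better.

### 4.1 Algorithm Description

The algorithm is given the stochastic stages $t_1<\dots<t_L$. Put $t_0=0$ and $t_{L+1}=H$. For $0\le i\le L$, *segment $i$* consists of the stages $t_i+1,\dots,t_{i+1}$. Fix an integer $d\ge1$. The first stage of segment $i$ is a *checkpoint* if $i$ is a positive multiple of $d$.

For a state $s$ in segment $i$, the routine $\mathrm{Look}(s)$ computes one number for each action.

1. Using a learned one-step model, list the state-action pairs of segment $i$ that are reachable from $s$, merging duplicates. The pairs at the last stage of the segment are its *exits*.
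2. If $i=L$, put $W(e)=0$ for every exit $e$. Otherwise sample $n$ successors $s'$ of each exit $e$, and let $W(e)$ be the average of independent evaluations $\mathrm{Val}(s')$. At a checkpoint, $\mathrm{Val}(s')$ is a sample from that checkpoint's return model. Elsewhere it is $\max_a\mathrm{Look}(s')_a$.
3. Let $\mathrm{Look}(s)_a$ be the maximum, over paths from $(s,a)$ to an exit $e$, of the rewards on the path plus $W(e)$.

The whole recursion may call the one-step model $N_0$ times. If it exceeds this budget or receives a malformed transition, it returns zeros. A valid return at the start of segment $i$ is a multiple of $2^{-B}n^{-(L-i)}$ in $[0,H-t_i]$. Any other answer from a return model is read as $0$.

> **Algorithm 1: Relabeling with checkpoints**
>
> 1. Fit the one-step model, with input $(s_h,a_h)$ and label $(r_h,s_{h+1})$ taken from a logged trajectory. Choose each $h$ with probability at least $1/(2H)$.
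> 2. For each checkpoint $h$, from last to first, fit a return model. Its input is a logged state $s_h$ and its label is $\max_a\mathrm{Look}(s_h)_a$.
> 3. At test time, play an action that maximizes $\mathrm{Look}(s_h)_a$.

## 5 Analysis of Algorithm 1

### 5.1 Warm-up: Deterministic Environments

Listing all reachable states may appear to take exponential time. Coverage prevents this.

**Lemma 5.1.** *Suppose Assumption 3.1 holds. Let $h\le t$ lie in one segment, and let $s\sim d_h^\pi$ for any policy $\pi$. For every pair $(s',a)$ at stage $t$,*
$$\Pr(s'\text{ is reachable from }s)\le C\mu_t(s',a).$$
*In particular, the expected number of reachable pairs at stage $t$ is at most $C$.*

When $L=0$, the routine Look therefore visits at most $CH$ pairs on average, and one pass is enough.

### 5.2 Stochastic Environments

**Theorem 5.2.** *Suppose Assumption 3.1 holds, and let $d\ge1$ and $\varepsilon\in(0,1)$. For suitable $n$ and $N_0$, Algorithm 1 is an offline pipeline with $1+\lfloor L/d\rfloor$ passes and size*
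$$N=B\,(2CH/\varepsilon)^{O(d)}.$$
*Every $(1/N)$-accurate run returns an $\varepsilon$-optimal policy.*

The theorem does not require an optimal trajectory to have noticeable probability in the data. At polynomial size, however, it saves only a constant factor over one pass per stochastic stage.

## 6 Few-Pass vs. Many-Pass Stitching

We now show that this cost is inherent.

**The hard environments.** Let $L\ge1$ and $H\ge L+2$. Let $\mathbb F$ be the field with $q=2^\kappa$ elements. An instance is a pair $z=(u,w)$ of functions $\{0,1\}^L\to\mathbb F$. Write $\tilde u,\tilde w:\mathbb F^L\to\mathbb F$ for their multilinear extensions.

The environment $\mathcal E_z$ has actions $(a,a')\in\mathbb F^2$, and $\beta$ is uniform. For $0\le j\le L$, a state at stage $j+2$ is a pair $(v,c)\in\mathbb F^j\times\mathbb F$. We call $c$ the *claim*.

- Stage 1 has one state. The action $(a,a')$ leads to $(\emptyset,a)$.
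- From $(v,c)$ with $j<L$, the environment draws $t$ uniformly from $\mathbb F$ and moves to
$$\big((v,t),\ a+ct+a'(t^2+t)\big).$$
- At stage $L+2$, the reward is $\mathbf 1\{c=\tilde u(v)\tilde w(v)\}$.

All other rewards are zero, and each later stage has a single state. Only the rewards depend on $z$. Put $\langle u,w\rangle=\sum_yu(y)w(y)$.

**Proposition 6.1.** *Each $\mathcal E_z$ has $L$ stochastic stages and the following properties.*

1. *Assumption 3.1 holds with $C=q^3$. From every state before stage $L+2$, the behavior policy obtains return $1$ with probability $1/q$.*
2. *$J^\star=1$.*
3. *Every policy satisfies $J(\pi)\le\Pr(\text{its first claim is }\langle u,w\rangle)+2L/q$.*

In particular, the return coverage and distribution mismatch conditions of [17] both hold with polynomial constants when $q=\mathrm{poly}(L)$.

**The learner.** We give the pipeline a very strong learner. For every input $x$ of positive probability, however small, the *table learner* stores $T=2^{8N}$ independent labels drawn from $\mathrm{Law}(Y_j\mid X_j=x)$. A call returns a uniformly chosen stored label. On inputs of probability zero, it returns a special symbol $\bot$. With high probability, its error is at most $2^{-N}$ on every possible input (Appendix A.5).

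The symbol $\bot$ lets a program test membership in the support. By training on inputs that consist of a state and a prefix of its return, a pipeline can find the largest feasible return bit by bit. Hence R²CSL with $j$ relabelings, using its exact conditioning functions, is a pipeline with $j+1$ passes.

**Theorem 6.2 (Main theorem).** *There is an absolute constant $c_0\ge1$ with the following property. Let $N\ge\kappa H$, and run any $k$-pass pipeline of size $N$ with the table learner on $\mathcal E_z$, where $z$ is uniformly random. The resulting policy $\hat\pi$ satisfies*
$$\mathbb E\,J(\hat\pi)\ \le\ \frac{2L+1}{q}+N^{c_0(k+1)}\,2^{-L/2}.$$

Taking $q$ of order $L/\varepsilon$ makes the first term at most $\varepsilon$, whereas $J^\star=1$.

**Corollary 6.3.** *Let $L\ge12$, let $q$ be the least power of two with $q\ge8(2L+1)$, and let $N\ge\kappa H$. Suppose a $k$-pass pipeline of size $N$ is $\frac12$-optimal in every $2^{-N}$-accurate run on every $\mathcal E_z$. Then*
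$$(k+1)\log_2N>\frac{L}{4c_0}.$$

These environments have $C=O(L^3)$. For polynomially bounded $B$ and $C$, and $N$ above a fixed polynomial in $H$, Theorem 5.2 uses $O(1+L\log H/\log N)$ passes. The two bounds thus differ by a factor $O(\log H)$. With $L=H-2$, they show the following.

- Pipelines of polynomial size need $\Omega(H/\log H)$ passes.
- A constant number of passes needs size $2^{\Omega(H)}$.
- A logarithmic number of passes needs size $2^{\Omega(H/\log H)}$.

**Idea of the proof.** View every reward and table entry as a function of $z$. A reward depends on only $2\kappa$ parities of $z$, so its Fourier coefficients are multiples of $2^{-2\kappa}$. Sums preserve such denominators, and products multiply them.

A table entry is the label of the first training example with a given input. On most $z$, its indicator can be written as a very long sum of products of only $\mathrm{poly}(N)$ earlier indicators. After $k$ passes, the first claim is therefore described, on most $z$, by functions with denominators $2^D$, where $D=N^{O(k+1)}$. Such functions cannot predict an inner product of length $2^L$ unless $D$ is of order $2^{L/2}$.

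**Remark 6.4.** The proof treats a program with fixed randomness as an arbitrary decision tree over rewards and table entries. It is unchanged if the programs share random bits and read table entries of their choice. This covers a fixed dataset and tuning between passes, provided each program can replay these steps within its $N$ calls.

## 7 Conclusion

We have determined, up to a logarithmic factor, how many passes of supervised learning stitching requires under coverage. Deterministic environments need one pass. In stochastic environments, no choice of labels, conditioning variables or synthetic data avoids nearly one pass per stochastic stage. A general solution to the open problem of [17] within supervised learning must therefore be almost as sequential as dynamic programming.

The result is a worst-case statement about pipelines that use trained models through their samples. It does not cover methods that inspect the learner's function class, optimize non-supervised objectives over that class, or read conditional means to exponential precision. Two questions remain open: whether the factor $\log H$ can be removed, and whether constant concentrability permits fewer passes.

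## Appendix A: Proof of Theorems

### A.1 Proof of Lemma 5.1

Consider the policy that follows $\pi$ until stage $h$, then steers to $s'$ whenever this is possible, and there plays $a$. The transitions between stages $h$ and $t$ are deterministic. This policy therefore visits $(s',a)$ with exactly the probability in the statement. Apply Assumption 3.1, and sum over $(s',a)$ for the last claim. ∎

### A.2 Proof of Theorem 5.2

Set
$$n=\lceil16CH^6/\varepsilon^2\rceil,\qquad K=(nC)^d,\qquad N_0=\lceil16KH^4/\varepsilon\rceil .$$
There are $\lfloor L/d\rfloor$ checkpoints. Each program makes $O(N_0)$ calls, on strings of $O(B+H\log n)$ bits. We may thus take $N\ge N_0$ of the stated order. Fix an $\eta$-accurate run with $\eta\le1/N_0$.

Let $\mathrm{Look}^\circ$ be the routine that uses the true transitions and rewards and has no budget. It still uses the learned return models.

**Step 1: comparing the two routines.** Start $\mathrm{Look}^\circ$ at $s\sim d_h^\pi$. By Lemma 5.1, a pair $(s',a)$ at stage $t$ of the first segment is listed with probability at most $C\mu_t(s',a)$. The expected number of recursive calls at a state of the next segment is therefore at most $nC$ times its probability under $\beta$.

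Apply Lemma 5.1 again, now with $\pi=\beta$, and continue by induction. In the $j$-th segment visited, a pair is listed at most $C(nC)^{j-1}\mu_t(s',a)$ times in expectation. At most $d$ segments are visited, and each listing costs at most $n$ one-step calls. So the expected number of one-step calls at $(s',a)$ is at most $K\mu_t(s',a)$.

Couple the two routines call by call, using a maximal coupling for each transition. By the accuracy of the first pass, some transition differs with probability at most $2KH\eta$. By Markov's inequality, $\mathrm{Look}^\circ$ exceeds the budget with probability at most $KH/N_0$. Let $\phi(s)$ be the total variation distance between the two outputs at $s$. Then, for all $\pi$ and $h$,
$$\mathbb E^\pi\phi(s_h)\le\delta:=3KH/N_0. \tag{1}$$

**Step 2: propagating errors.** Put
$$\mathrm{err}(s)=\mathbb E\max_a|\mathrm{Look}^\circ(s)_a-Q^\star(s,a)|.$$
At a reachable checkpoint state, let $b(s)$ be $\phi(s)$ plus the total variation error of the return model at $s$. Put $b(s)=0$ elsewhere. By (1) and Assumption 3.1, $\mathbb E^\pi b(s_h)\le\delta+C\eta$. All values lie in $[0,H]$, so inside $\mathrm{Look}^\circ$ we have
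$$\mathbb E|\mathrm{Val}(s')-V^\star(s')|\le\mathrm{err}(s')+Hb(s').$$

If we replace $W(e)$ by $\mathbb E_{s'\sim P(\cdot\mid e)}V^\star(s')$ in the last step of $\mathrm{Look}^\circ$, we obtain exactly $Q^\star(s,\cdot)$. Each $W(e)$ has variance at most $H^2/n$. If $\nu(s)$ exits are reachable from a state $s$ outside the last segment, it follows that
$$\mathrm{err}(s)\le H\sqrt{\nu(s)/n}+\max_e\ \mathbb E_{s'\sim P(\cdot\mid e)}\big[\mathrm{err}(s')+Hb(s')\big], \tag{2}$$
where the maximum is over those exits.

Let $\Delta_i$ be the supremum of $\mathbb E^\pi\mathrm{err}(s_h)$ over all policies and all stages $h$ of segment $i$. Then $\Delta_L=0$. Lemma 5.1 gives $\mathbb E^\pi\nu(s_h)\le C$. Following $\pi$ and then steering to the maximizing exit in (2) is itself a policy. Hence
$$\Delta_i\le\Delta_{i+1}+H\xi,\qquad \xi:=\sqrt{C/n}+\delta+C\eta\le\frac{\varepsilon}{2H^3}.$$

**Step 3: the learned policy.** By (1) and $L\le H-1$, for all $\pi$ and $h$,
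$$\mathbb E^\pi\max_a|\mathrm{Look}(s_h)_a-Q^\star(s_h,a)|\le LH\xi+H\delta\le H^2\xi .$$
A greedy action loses at most twice this error. Therefore
$$J^\star-J(\hat\pi)=\sum_{h=1}^H\mathbb E^{\hat\pi}\big[V^\star(s_h)-Q^\star(s_h,a_h)\big]\le2H^3\xi\le\varepsilon. \qquad∎$$

### A.3 Proof of Proposition 6.1

Under every policy, $v$ is uniform on $\mathbb F^j$. Under $\beta$, the additive term $a$ makes each new claim uniform, independently of the previous state and of $t$. Thus $\mu_{j+2}$ gives every state-action pair mass $q^{-j-3}$, while no policy gives a pair more than $q^{-j}$. At the stages with one state, the ratio is at most $q^2$. The uniformity of the last claim also gives the return probability $1/q$. This proves part 1.

For $v\in\mathbb F^j$, define
$$g(v)=\sum_{y\in\{0,1\}^{L-j}}\tilde u(v,y)\,\tilde w(v,y).$$
Call the claim at $(v,c)$ *true* if $c=g(v)$. We have $g(\emptyset)=\langle u,w\rangle$, and the reward is $1$ exactly when the last claim is true.

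For $j<L$, the polynomial $t\mapsto g(v,t)$ has degree at most two and satisfies $g(v,0)+g(v,1)=g(v)$. In characteristic two, it can therefore be written as
$$g(v,t)=g_0+g(v)\,t+g_2(t^2+t).$$
The action $(g_0,g_2)$ keeps a true claim true. Starting from the claim $\langle u,w\rangle$, this proves part 2.

Suppose instead that $c\ne g(v)$. For any action, the new claim minus $g(v,t)$ is a polynomial in $t$ of degree at most two. Its values at $0$ and $1$ sum to $c+g(v)\neq0$, so it is nonzero and has at most two roots. A false claim thus becomes true with probability at most $2/q$ at each of the $L$ steps. This proves part 3. ∎

### A.4 Proof of Theorem 6.2

The bound is trivial if $k>L$, so assume $k\le L\le N$. Identify $z$ with a vector in $\mathbb F_2^m$, where $m=2\kappa2^L$. Write $\chi_\gamma(z)=(-1)^{\gamma\cdot z}$. For an integer $D\ge0$, define
$$\mathcal R_D=\big\{p:\mathbb F_2^m\to\mathbb Z\ :\ 2^Dp\text{ is an integer combination of the }\chi_\gamma\big\}.$$
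These classes increase with $D$ and have three properties.

- **(R1)** $\mathcal R_D$ contains the integer constants and is closed under integer linear combinations of any length.
- **(R2)** $\mathcal R_D\cdot\mathcal R_{D'}\subseteq\mathcal R_{D+D'}$, because $\chi_\gamma\chi_{\gamma'}=\chi_{\gamma+\gamma'}$.
- **(R3)** An integer-valued function of $j$ linear forms over $\mathbb F_2$ lies in $\mathcal R_j$. Indeed, it is an integer combination of products of $j$ factors $(1\pm\chi_\gamma)/2$.

**Step 1: programs are decision trees.** One execution of a program uses at most $N$ coins. Each call uses at most $8N$ further random bits, either for the environment or for a table index. Collect all these bits in a uniform *seed* $\sigma\in\Omega=\{0,1\}^{9N^2}$.

The dynamics and $\beta$ do not depend on $z$. So, once its input and seed are fixed, a program is a decision tree of depth at most $N$, and this tree does not depend on $z$. Each node makes a *query*. A query asks either for a reward or for an entry $(j,x,\omega)$, meaning the $\omega$-th label stored for input $x$ in pass $j$.

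**Step 2: a description of the table learner.** For each $j\in[k]$ and $\omega\in[T]$, draw an independent uniformly random ordering $\prec_{j,\omega}$ of $\Omega$. Define entry $(j,x,\omega)$ as follows. Find the first seed in this ordering for which $G_j$ outputs an example with input $x$, and take the label of that example. If there is no such seed, take $\bot$.

Given $z$ and the earlier tables, the different inputs $x$ correspond to disjoint sets of seeds. In a random ordering, the first elements of disjoint nonempty sets are independent and uniform. These tables therefore have exactly the law produced by the table learner. The orderings themselves are independent of $z$.

**Step 3: representing the answers.** Fix the orderings. For each query $Q$ and each possible answer $y$, we construct a function $p_{Q,y}$ of $z$. We call it *correct at $z$* if it equals the indicator that $Q$ has answer $y$.

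For fixed $v$, the values $\tilde u(v)$ and $\tilde w(v)$ are given by $2\kappa$ linear forms in $z$. By (R3), the exact indicators for reward queries lie in $\mathcal R_{D_0}$ with $D_0=2\kappa$.

Suppose that the functions for rewards and for passes before $j$ lie in $\mathcal R_{D_{j-1}}$. Take a decision tree of depth at most $N$ over these queries, with integers at its leaves. Associate with it the function
$$\sum_{\text{leaves }\ell}\mathrm{value}(\ell)\prod_{(Q,y)\text{ on the path to }\ell}p_{Q,y}. \tag{3}$$
By (R1) and (R2), this lies in $\mathcal R_{ND_{j-1}}$. It equals the output of the tree wherever all the $p_{Q,y}$ are correct.

Let $A_{\sigma,x,y}$ be the function (3) for the event that $G_j$ with seed $\sigma$ outputs $(x,y)$. Put $A_{\sigma,x}=\sum_yA_{\sigma,x,y}$. For the query $Q=(j,x,\omega)$ and a label $y$, define
$$p_{Q,y}=\sum_{\sigma\in\Omega}A_{\sigma,x,y}\;Z\big((A_{\sigma',x})_{\sigma'\prec_{j,\omega}\sigma}\big),\qquad p_{Q,\bot}=Z\big((A_{\sigma,x})_{\sigma\in\Omega}\big). \tag{4}$$
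Each $Z$ is a fresh copy of the random integer polynomial from Lemma B.1, which tests whether all its inputs are zero.

Over all passes, the number of copies is at most
$$S=k\,2^{N+1}\,T\,(|\Omega|+1)=2^{O(N^2)}.$$
Give each copy error probability $2^{-L}/S$. By Lemma B.1, each then has degree $O(N^4)$. By (R1) and (R2), the functions in (4) lie in $\mathcal R_{D_j}$ with
$$D_j=O(N^5)\,D_{j-1}. \tag{5}$$

Now fix $z$ as well. The true indicators that each $Z$ is meant to receive are determined by $z$ and the orderings. They do not depend on any of the random polynomials. By a union bound, with probability at least $1-2^{-L}$, every copy of $Z$ is right on its true inputs. On this event, induction on $j$ using (3) and (4) shows that every $p_{Q,y}$ is correct at $z$.

**Step 4: the first claim is nearly a blind guess.** Let $\hat c$ be the policy's first claim, and let $\mathrm{Tr}:\mathbb F\to\mathbb F_2$ be the field trace. Fix $\alpha\in\mathbb F\setminus\{0\}$. For a fixed seed, apply (3) to the policy's first execution, with leaf values $(-1)^{\mathrm{Tr}(\alpha\hat c)}$. By (5), this gives a function $p\in\mathcal R_D$, where
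$$D=ND_k\le N^{O(k+1)}.$$

The function $p$ depends on the orderings, the copies of $Z$ and the policy's seed. All of these are independent of $z$. By Step 3, $p(z)=(-1)^{\mathrm{Tr}(\alpha\hat c)}$ except with probability $2^{-L}$.

The form $(u,w)\mapsto\mathrm{Tr}(\alpha\langle u,w\rangle)$ is bilinear and nondegenerate over $\mathbb F_2$. Apply Lemma B.2 to each realization of $p$ and average. This gives
$$\Pr\big[\mathrm{Tr}(\alpha(\hat c-\langle u,w\rangle))=0\big]\le\frac12+\theta,\qquad\theta:=\frac{D+1}{\sqrt m}+2^{-L}. \tag{6}$$

For a nonzero $e\in\mathbb F$, exactly half of all $\alpha\in\mathbb F$ satisfy $\mathrm{Tr}(\alpha e)=0$. Average the left side of (6) over all $\alpha$, including $\alpha=0$, to obtain
$$\frac{1+\Pr[\hat c=\langle u,w\rangle]}2\le\frac1q+\Big(1-\frac1q\Big)\Big(\frac12+\theta\Big).$$
Hence $\Pr[\hat c=\langle u,w\rangle]\le1/q+2\theta$. Part 3 of Proposition 6.1 now yields
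$$\mathbb E\,J(\hat\pi)\le\frac{2L+1}q+2(D+2)\,2^{-L/2}.$$
This is the stated bound for a suitable absolute constant $c_0$. ∎

### A.5 Proof of Corollary 6.3

Suppose $(k+1)\log_2N\le L/(4c_0)$. Then $k\le N$, and Theorem 6.2 gives
$$\mathbb E\,J(\hat\pi)\le\frac18+2^{-L/4}\le\frac14 .$$

There are fewer than $2^{N+1}$ possible inputs and fewer than $2^{N+1}$ possible labels. Condition on $z$ and the earlier tables. By Cauchy–Schwarz, the expected total variation error of the table at an input of positive probability is at most $\frac12\sqrt{2^{N+1}/T}$. By Markov's inequality and a union bound over inputs and passes, some such error exceeds $2^{-N}$ with probability at most
$$k\,2^{(1-3N)/2}<\tfrac12 .$$

The run is therefore $2^{-N}$-accurate with probability greater than $\frac12$. In that case $J(\hat\pi)\ge\frac12$ by hypothesis. So $\mathbb E\,J(\hat\pi)>\frac14$, a contradiction. ∎

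## Appendix B: Auxiliary Lemmas

**Lemma B.1 ([3, 27]).** *Let $M\ge1$ and $0<\delta\le\frac12$. There is a random polynomial $Z$ in $M$ variables, with integer coefficients and degree $O(\log(2M)\log(1/\delta))$, such that for every $b\in\{0,1\}^M$,*
$$\Pr\big[Z(b)\ne\mathbf 1\{b=0\}\big]\le\delta .$$
*For an empty list of variables we take $Z=1$.*

*Proof.* For $i=1,\dots,\lceil\log_2M\rceil+1$, let $S_i$ contain each index independently with probability $2^{-i}$. Consider
$$\prod_i\Big(1-\sum_{t\in S_i}b_t\Big).$$
This equals $1$ when $b=0$. If $b$ has $s\ge1$ ones, choose $i$ with $2s\le2^i<4s$. The set $S_i$ contains exactly one of them with probability
$$s2^{-i}(1-2^{-i})^{s-1}\ge\tfrac18,$$
and then the product vanishes. Let $Z$ be the product of $\lceil8\ln(1/\delta)\rceil$ independent copies. ∎

**Lemma B.2.** *Let $\Lambda$ be a nondegenerate bilinear form on $\mathbb F_2^{m/2}\times\mathbb F_2^{m/2}$, and put $f=(-1)^\Lambda$. For every $p\in\mathcal R_D$ and uniform $z\in\mathbb F_2^m$,*
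$$\Pr[p(z)=f(z)]\le\frac12+\frac{D+1}{\sqrt m}.$$

*Proof.* We may assume $D<m/2$, since otherwise the bound exceeds one. An invertible linear change of variables permutes the characters and so preserves $\mathcal R_D$. We may therefore take $\Lambda$ to be the standard dot product.

For a real function $\varphi=\sum_\gamma\hat\varphi(\gamma)\chi_\gamma$, let $K_\varphi$ be the matrix with entries $\hat\varphi(\gamma+\gamma')$. It represents multiplication by $\varphi$ in the basis of characters. Hence
$$\operatorname{rank}K_\varphi=|\{z:\varphi(z)\ne0\}|. \tag{7}$$

Split $\gamma=(\gamma_1,\gamma_2)$ into its two halves. A direct computation gives $\hat f(\gamma)=2^{-m/2}(-1)^{\gamma_1\cdot\gamma_2}$. The entries of $2^{m/2}K_f$ are thus
$$(-1)^{\gamma_1\cdot\gamma_2}\,(-1)^{\gamma_1'\cdot\gamma_2'}\,(-1)^{\gamma_1\cdot\gamma_2'+\gamma_2\cdot\gamma_1'}.$$
Up to signs of rows and columns and a permutation of columns, this is the Sylvester matrix $\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes m}$.

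Invertible integer row and column operations reduce the $2\times2$ factor to $\mathrm{diag}(1,2)$. Taking tensor powers, we obtain integer matrices $U,V$ of determinant $\pm1$ with
$$U\,(2^{m/2}K_f)\,V=\mathrm{diag}\big(2^{|\gamma|}\big)_{\gamma\in\{0,1\}^m},$$
where $|\gamma|$ is the Hamming weight. On the other hand, $2^DK_p$ is an integer matrix. So every entry of $U(2^{m/2}K_p)V$ is divisible by $2^{m/2-D}$.

Let $I=\{\gamma:|\gamma|<m/2-D\}$. Take the $I\times I$ submatrix of $U(2^{m/2}K_{f-p})V$, and divide row $\gamma$ by $2^{|\gamma|}$. The result is an integer matrix congruent to the identity modulo $2$. Its determinant is odd, and hence nonzero. Therefore $\operatorname{rank}K_{f-p}\ge|I|$, and (7) gives
$$\Pr[p\ne f]\ge\Pr\big[\mathrm{Bin}(m,\tfrac12)<\tfrac m2-D\big]\ge\frac12-\frac{D+1}{\sqrt m}.$$
The last inequality holds because $\Pr[\mathrm{Bin}(m,\frac12)\le m/2]\ge\frac12$ and each value of this binomial has probability at most $1/\sqrt m$. ∎
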